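# Learning to Control on the Fly with the Fewest Violations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often the state of an unknown linear system, with $n$ states, $m$ independent inputs and adversarial noise of norm at most $\epsilon$, must violate $\|x_{t+1}\|\le\delta\|x_t\|+(1+\eta)\epsilon$. Suppose that $B$ is known, that some gain cancels $A$, and that $\|A\|_F\le L$. For $\eta=0$, the ellipsoid method is known to give $(mn)^2$ violations times a logarithm. For all $\delta\in(0,1)$ and $\eta\in[0,1/4]$, we prove that the minimax number is
$$d\,\ln\Big(1+\frac{L^2}{d(\delta+\eta)^2}\Big),\qquad d=(n-m)\min\{m,1/\eta\},$$
up to absolute multiplicative and additive constants. The lower bound covers all randomized controllers, against noise that may react to their inputs. The optimal controller starts with large probing inputs. Without probing, we obtain the same bound with $n$ in place of $n-m$.

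We also treat arbitrary stabilizable systems with both $A$ and $B$ unknown. Given stabilizability constants and a bound $J$ on the trajectory of a gain that attains them, a controller started in the noise ball exceeds $J+\eta\epsilon$ at a number of steps polylogarithmic in $1/\eta$. No running time is claimed for that controller.

## 1 Introduction

*Experience is the name every one gives to their mistakes.* – Oscar Wilde

A controller that starts with no model and no stabilizing policy has to let the state misbehave a few times. The paper *Learning to Control on the Fly* (Anonymous; LCF below) bounds the number of such times. It runs the ellipsoid method on the feedback gain and activates a separation oracle when the state fails to contract up to the noise. Its Theorem 3.2 allows $2(mn)^2\ln(R/r)$ activations, where $R$ is the radius of the initial ball of gains and $r$ is that of the set of contracting gains. We determine the optimal number, and then extend the guarantee beyond the assumptions of LCF.

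**Related Work:**

Two classical methods apply directly to the oracle of LCF. The center of gravity method (Levin, 1965) gives $O(mn\ln(R/r))$ activations. Perceptron-type corrections, as in Yakubovich (1966), give $O(L^2/\delta^2)$. Recent cutting-plane methods with bounded total cut depth (Cai et al., 2026; Gupta et al., 2026) give counts proportional to $L/\delta$. These methods use one halfspace per violation, and do not exploit either the observed state or the freedom to steer it.

The closest general result in control is by Ho et al. (2021). Their mistake bound covers nonlinear systems, and is linear in the ratio of the diameter of the uncertainty to a robustness margin. Our bounds concern linear systems, and are logarithmic or polylogarithmic in the corresponding ratio. Other work measures the size of the transient, through regret (Chen & Hazan, 2021), $\ell_2$-gain (Chen et al., 2021), or the exact peak of a scalar system (Ho, 2026). We know of no earlier matching upper and lower bounds for the count.

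Several of our tools are borrowed.

- Rule E below is a bounding-ellipsoid estimator (Fogel & Huang, 1982; Nagaraj et al., 1999) with a different weight. Its analysis builds on determinant–trace and elliptical counting arguments (Cesa-Bianchi et al., 2005; Lattimore & Szepesvári, 2020).
- Rule C predicts with the mean of a log-concave posterior (Gilad-Bachrach et al., 2004), and is analyzed by the Gaussian comparison of Kakade & Ng (2004).
- Rapidly growing probes come from Chen & Hazan (2021), and the convex parameterization in Section 3.5 comes from Simchowitz et al. (2020).
- The lower bound realizes a mistake tree (Littlestone, 1988) inside the dynamics.

**Major Contributions:**

1\) Under the assumptions of LCF, we find the minimax number of violations for all $n,m,L$, all $\delta\in(0,1)$ and all $\eta\in[0,1/4]$ (Theorems 3.3 and 3.5). At $\eta=0$, the factor $(mn)^2$ of LCF and the factor $mn$ of the center of gravity method become $m(n-m)$. A constant slack $\eta$ lowers this to order $n-m$.

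2\) Under the same assumptions, one linear-gain algorithm has $O\big(\frac n\eta\ln(1+\frac{\eta L^2}{n(\delta+\eta)^2})\big)$ violations for all $\delta\in[0,1)$ and $\eta\in(0,1/4]$ at once, when $\|x_0\|\le\epsilon$. It needs only $B$ and $\epsilon$, and uses $O(n^2)$ operations per step (Corollary 3.4).

3\) We replace the knowledge of $B$ and the cancellation assumption by quantitative stabilizability. Given a radius that the stabilizing gain respects, and $\|x_0\|\le\epsilon$, the state leaves a slightly larger ball at most $mn\tau^2$ times up to logarithmic factors, where $\tau$ is the decay time of that gain (Theorem 3.6).

## 2 Preliminaries

The system is
$$x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad \|w_{t+1}\|\le\epsilon, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and known $\epsilon>0$. Norms are Euclidean or spectral unless marked $F$ for Frobenius. The noise may depend on the system and on the whole past, including $u_t$. We write $e_i$ for coordinate vectors and $C$ for absolute constants.

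Step $t$ is a **$(\delta,\eta)$-violation** if
$$\|x_{t+1}\|>\delta\|x_t\|+(1+\eta)\epsilon. \tag{2}$$
Let $N(\delta,\eta)$ be the number of violations over the infinite horizon. Thus $N(0,\eta)$ counts the states after $x_0$ outside the ball of radius $(1+\eta)\epsilon$.

The oracle of LCF uses $\eta=0$, a non-strict inequality, and the requirement that the cut be nonzero. In its setting, with $u_t=K_tx_t$, every $(\delta,0)$-violation is an activation and every activation is a $(\delta/2,0)$-violation. Our bounds therefore transfer to activations up to constants.

Until Section 3.5, let $\delta\in[0,1)$ and $\eta\in[0,1/4]$, not both zero, and put
$$\sigma=\delta+\eta,\qquad k=\min\{m,1/\eta\},\qquad \Psi_\gamma(d)=d\ln\Big(1+\frac{L^2}{d\gamma^2}\Big),\qquad \Psi_\gamma(0)=0.$$
Here $k=m$ when $\eta=0$. We will use $\Psi_\gamma(d)\le L^2/\gamma^2$, and $\ln(1+cx)\le c\ln(1+x)$ for $c\ge1$ and $x\ge0$.

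## 3 The Proposed Algorithms: Learning to Control with Few Violations

We begin with the assumptions of LCF.

**Assumption 1:** The controller sees each state without error.

**Assumption 2:** $B$ is known, $\inf_K\|A+BK\|=0$, and $\|A\|_F\le L$ for a known $L$.

Discarding redundant inputs, let $B$ have rank $m$. Assumption 2 puts the range of $A$ inside that of $B$. Choose orthonormal coordinates $x=(a,z)\in\mathbb R^m\times\mathbb R^{n-m}$ in which $Bu=(v,0)$. Then (1) reads
$$x_{t+1}=(A_1a_t+A_2z_t+v_t,\;0)+w_{t+1}, \tag{3}$$
and the controller chooses $v_t$ freely.

To compare parameters, suppose that $\{K:\|A+BK\|\le\delta\}$ lies in the Frobenius ball of radius $R$ about $0$ and contains a ball of radius $r$. Then $L=\|B\|R$ is admissible and $r\|B\|\le\delta$. Hence $L/\delta\le R/r$. (The proof in LCF measures $r$ by volume. For $B$ with orthonormal columns, this enlarges $r$ by a factor of at most $\sqrt m$.)

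### 3.1 The Estimation Preliminaries

**The Estimation Game:** A matrix $\Theta\in\mathbb R^{m\times p}$ with $\|\Theta\|_F\le L$ is hidden. In round $t$ the learner holds an estimate $\Theta_t$. It sees $\phi_t\in\mathbb R^p$, a number $\epsilon_t>0$, and
$$y_t=\big((\Theta-\Theta_t)\phi_t,\;0\big)+\omega_t\in\mathbb R^n,\qquad\|\omega_t\|\le\epsilon_t.$$
A bar denotes the first $m$ coordinates of a vector. Note that $\|y_t\|>\epsilon_t$ forces $\phi_t\ne0$.

For $\alpha\in[0,1]$ and $\gamma>0$, define
$$\rho_t=\frac{\|y_t\|}{(1+\alpha)\epsilon_t+\gamma\|\phi_t\|},\qquad \mathrm{Pain}(\alpha,\gamma)=\sum_{t:\rho_t>1}\ln(1+\rho_t^2).$$
This sum records the number of large errors and also their sizes, which will pay for the time the state needs to recover. It is nonincreasing in $\alpha$.

**Rule E (an ellipsoid in dimension $p$):** Start with $\Theta_0=0$ and $V_0=I_p$. If $\|y_t\|\le\epsilon_t$, change nothing. Otherwise set
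$$g_t=\phi_t^{\mathrm T}V_t^{-1}\phi_t,\qquad \mu_t=\frac12\Big(\frac{\|y_t\|^2}{\epsilon_t^2}-1\Big),\qquad\lambda_t=\frac{\mu_t}{g_t},$$
$$V_{t+1}=V_t+\lambda_t\phi_t\phi_t^{\mathrm T},\qquad\Theta_{t+1}=\Theta_t+\lambda_t\bar y_t\phi_t^{\mathrm T}V_{t+1}^{-1}.$$
With the Sherman–Morrison formula, a round costs $O(n^2)$ arithmetic operations when $p\le n$. The rule uses none of $L,\alpha,\gamma$.

**Rule C (a centroid with soft cuts):** Fix $\gamma$ and let $\nu=\gamma/8$. Start with the centered Gaussian density $\pi_0$ on $\mathbb R^{m\times p}$ with covariance $(\nu^2+L^2/(mp))I$. The estimate $\Theta_t$ is the mean of $\pi_t$. If $\|y_t\|\le\epsilon_t+\gamma\|\phi_t\|$, change nothing. Otherwise let $\pi_{t+1}\propto\pi_te^{-\ell_t}$, where
$$X_t(\Theta')=\frac{\bar y_t^{\mathrm T}(\Theta'-\Theta_t)\phi_t}{\|y_t\|},\qquad \ell_t(\Theta')=\frac{\big(\,\big|X_t(\Theta')-\|y_t\|\big|-\epsilon_t\big)_+}{\gamma\|\phi_t\|}.$$
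Each $\ell_t$ is convex, so each $\pi_t$ is log-concave. We analyze the exact mean and make no running-time claim for this rule.

**Geometric Facts:** A nonconstant affine function of a vector with log-concave density has a log-concave density. If a real variable $X$ has mean zero and log-concave density $f$, then
$$\Pr(X\le0)\ge1/e,\qquad \sup f\le e f(0) \tag{4}$$
(Lovász & Vempala, 2007; Fradelizi, 1997). For $s>0$, log-concavity then gives $f\ge f(s)/e$ on $[0,s]$, so
$$f(s)\le e/s. \tag{5}$$
Finally, a closed convex set that misses the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960).

### 3.2 Learning to Control with Few Violations

Both algorithms use Rule E if $\eta>1/m$, and Rule C otherwise.

**Alg 1: Passive Control.** Let $\gamma=\max\{\delta,\eta/8\}$ and $\Theta=(A_1\;A_2)$. For each $t\ge0$:

1. Play $v_t=-\Theta_tx_t$.
2. Give the rule $\phi_t=x_t$, $y_t=x_{t+1}$ and $\epsilon_t=\epsilon$.

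The second algorithm first learns $A_1$ at the price of two violations. It creates a large state along $e_1$, makes it decay, and hides much smaller probes beneath it.

**Alg 2: Probing Control** (for $\delta>0$). Let $\gamma=\sigma/2$ and $\Theta=A_2$. For a large $M$, fixed in the proof, put
$$s_t=(\delta/2)^{t-2}M^2,\qquad M_j=M^{1+j/(m+1)},\qquad \psi_j=M_je_j\ \ (1\le j\le m),\qquad\psi_{m+1}=0.$$

1. Play $v_0=Me_1$ and $v_1=M^2e_1$. Set $c=(a_2-v_1)/M$.
2. For $2\le t\le m+2$, play $v_t=s_{t+1}e_1-s_tc+\psi_{t-1}$.
3. Let $\hat A_1$ have columns $(a_{j+3}-s_{j+3}e_1-\psi_{j+1})/M_j$, for $1\le j\le m$.
4. For $t\ge m+3$, play $v_t=-\hat A_1a_t-\Theta_tz_t$. Give the rule $\phi_t=z_t$, $y_t=x_{t+1}$ and $\epsilon_t=\epsilon+\delta\|x_t\|/4$.

When $m=n$ there is no $z_t$, and no rule is run.

### 3.3 The Analysis of the Algorithms

**Theorem 3.1.** *Rule E satisfies, for all $\alpha\in(0,1]$ and $\gamma>0$ simultaneously,*
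$$\mathrm{Pain}(\alpha,\gamma)\le\frac p\alpha\ln\Big(1+\frac{2\alpha\|\Theta\|_F^2}{p\gamma^2}\Big).$$
*Moreover, $\|\Theta_t-\Theta\|_F\le\|\Theta\|_F$ for all $t$.*

*Proof.* Let $\Delta_t=\Theta-\Theta_t$ and $\Phi_t=\operatorname{tr}(\Delta_tV_t\Delta_t^{\mathrm T})$. In an update round, $\Delta_t\phi_t=\bar y_t-\bar\omega_t$ and $\lambda_t\phi_t^{\mathrm T}V_{t+1}^{-1}\phi_t=\mu_t/(1+\mu_t)$. Expanding gives
$$\Phi_{t+1}-\Phi_t=\lambda_t\Big(\|\Delta_t\phi_t\|^2-2\bar y_t^{\mathrm T}\Delta_t\phi_t+\frac{\mu_t\|\bar y_t\|^2}{1+\mu_t}\Big)=\lambda_t\Big(\|\bar\omega_t\|^2-\frac{\|\bar y_t\|^2}{1+\mu_t}\Big).$$
The last $n-m$ coordinates of $y_t$ and $\omega_t$ agree, so removing the bars can only increase the right side. With $q=\|y_t\|/\epsilon_t$,
$$\Phi_{t+1}-\Phi_t\le-\frac{\epsilon_t^2(q^2-1)^2}{2g_t(q^2+1)}\le-\frac{(\|y_t\|-\epsilon_t)^2}{2g_t}. \tag{6}$$
Since $\Phi_0=\|\Theta\|_F^2$ and $V_t\succeq I$, the last claim follows.

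Let $S$ be the set of rounds with $\rho_t>1$ before a finite horizon $T$. For $t\in S$ we have
$$\|y_t\|-\epsilon_t\ge\rho_t\gamma\|\phi_t\|,\qquad \mu_t\ge\frac{\rho_t^2(1+\alpha)^2-1}2\ge\alpha\rho_t^2. \tag{7}$$
Summing (6) and using the first inequality in (7) yields
$$\sum_{t\in S}\frac{\rho_t^2\|\phi_t\|^2}{g_t}\le\frac{2\|\Theta\|_F^2}{\gamma^2}. \tag{8}$$

Now consider the auxiliary matrices
$$W_t=I+\sum_{s\in S,\,s<t}\frac{\alpha\rho_s^2}{g_s}\phi_s\phi_s^{\mathrm T}.$$
The second inequality in (7) gives $W_t\preceq V_t$. Hence, for $t\in S$,
$$\frac{\det W_{t+1}}{\det W_t}=1+\frac{\alpha\rho_t^2}{g_t}\phi_t^{\mathrm T}W_t^{-1}\phi_t\ge1+\alpha\rho_t^2\ge(1+\rho_t^2)^\alpha.$$
By (8), $\operatorname{tr}W_T\le p+2\alpha\|\Theta\|_F^2/\gamma^2$. Use $\det W_T\le(\operatorname{tr}W_T/p)^p$, take logarithms, and let $T\to\infty$. □

**Theorem 3.2.** *Rule C with parameter $\gamma$ satisfies*
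$$\mathrm{Pain}(0,\gamma)\le25\,mp\,\ln\Big(1+\frac{64L^2}{mp\gamma^2}\Big).$$

*Proof.* With $\alpha=0$, the update rounds are exactly those with $\rho_t>1$. In such a round put $Z_t=\mathbb E_{\pi_t}e^{-\ell_t}$, $Y=\|y_t\|$ and $b=\gamma\|\phi_t\|$. The true matrix satisfies $|X_t(\Theta)-Y|\le\epsilon_t$, while $X_t(\Theta_t)=0$. Thus $\ell_t(\Theta)=0$ and $X_t$ is nonconstant. Under $\pi_t$, the variable $X_t$ has mean zero and a log-concave density.

We bound $Z_t$ in two ways. First, $\ell_t\ge1$ where $X_t\le0$. So (4) gives $Z_t\le1-(1-1/e)/e$, and therefore
$$-\ln Z_t\ge1/4. \tag{9}$$

Second, we claim that $Z_t\le12/\rho_t$. This is trivial unless $\rho_t>12$. In that case $\ell_t\ge(Y/2-\epsilon_t)/b\ge\rho_t/2$ where $X_t\le Y/2$. Above $Y/2$, the density of $X_t$ is at most $2e/Y$ by (5). As a function of $X_t$, the factor $e^{-\ell_t}$ has integral $2(\epsilon_t+b)$ over the line. Hence
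$$Z_t\le e^{-\rho_t/2}+\frac{4e}{\rho_t}\le\frac{12}{\rho_t}.$$
Together with (9), this gives
$$\ln(1+\rho_t^2)\le\ln288-2\ln Z_t\le-25\ln Z_t. \tag{10}$$

Let $\pi^*$ be Gaussian with mean $\Theta$ and covariance $\nu^2I$. Then
$$\mathbb E_{\pi^*}\ell_t\le\frac{\mathbb E_{\pi^*}|X_t-X_t(\Theta)|}b\le\frac18,\qquad \mathrm{KL}(\pi^*\|\pi_0)\le\frac{mp}2\ln\Big(1+\frac{L^2}{mp\nu^2}\Big).$$
Sum over the updates before any finite horizon. Jensen's inequality and (9) give
$$\sum_t-\ln Z_t=-\ln\mathbb E_{\pi_0}e^{-\sum_t\ell_t}\le\mathrm{KL}(\pi^*\|\pi_0)+\sum_t\mathbb E_{\pi^*}\ell_t\le\mathrm{KL}(\pi^*\|\pi_0)+\frac12\sum_t-\ln Z_t.$$
So $\sum_t-\ln Z_t\le2\,\mathrm{KL}(\pi^*\|\pi_0)$, and (10) finishes the proof. □

We can now prove the main upper bounds.

**Theorem 3.3.** *Under Assumptions 1 and 2, the following hold for every initial state and every admissible noise sequence.*

*(a) Alg 1 has $N(\delta,\eta)\le C\,\Psi_\sigma(nk)+\log_2^+(\|x_0\|/\epsilon)$. The last term can be omitted if $\delta\ge\eta/8$.*

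*(b) If $\delta>0$, Alg 2 with a sufficiently large $M=M(m,L,\delta,\epsilon,\|x_0\|)$ has*
$$N(\delta,\eta)\le2+C\,\Psi_\sigma\big((n-m)k\big).$$

*Proof.* Take $\alpha=\eta/2$. Both algorithms have $\gamma\ge\sigma/9$. By Theorem 3.1 when $\eta>1/m$, and Theorem 3.2 otherwise,
$$\mathrm{Pain}(\eta/2,\gamma)\le C\,\Psi_\sigma(pk). \tag{11}$$

(a) By (3), Alg 1 plays the estimation game with $p=n$. If $\gamma=\delta$, every violation has $\rho_t>1$ and contributes at least $\ln2$ to (11).

Otherwise $\gamma=\eta/8$. Put $q_t=\|x_t\|/\epsilon$ and $h_t=\log_2\max\{q_t,2\}\ge1$. We have
$$q_{t+1}=\rho_t\Big(1+\frac\eta2+\frac{\eta q_t}8\Big)\le\rho_t\Big(\frac98+\frac{q_t}{32}\Big)\le\rho_t\max\{q_t,2\},$$
so $h_{t+1}\le h_t+\log_2^+\rho_t$.

Consider a violation with $\rho_t\le1$. It has $q_{t+1}>1+\eta$, which forces $q_t>4$. Then $q_{t+1}\le q_t/2$ and $h_{t+1}\le h_t-1$. The number of such violations is thus at most $h_0-1+\sum_t\log_2^+\rho_t$. Adding the rounds with $\rho_t>1$ gives
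$$N\le\log_2^+q_0+\sum_{\rho_t>1}\log_2(2\rho_t)\le\log_2^+q_0+\frac{\mathrm{Pain}(\eta/2,\gamma)}{\ln2}.$$

(b) In the analysis of the probes, $M\to\infty$, and implied constants depend only on the known numbers $m,L,\delta,\epsilon,\|x_0\|$. By (3), $\|z_t\|\le\epsilon$ for $t\ge1$. Therefore
$$a_1=Me_1+O(1),\qquad a_2=M^2e_1+MA_1e_1+O(1),\qquad c=A_1e_1+O(1/M).$$
Put $\tilde a_t=a_t-s_te_1$. Then $\tilde a_2=O(M)$, and for $2\le t\le m+2$,
$$\tilde a_{t+1}=A_1\tilde a_t+s_t(A_1e_1-c)+\psi_{t-1}+O(1)=A_1\tilde a_t+\psi_{t-1}+O(M).$$
By induction, $\tilde a_{j+2}=M_je_j+O(M_{j-1})$ for $1\le j\le m$, and $\tilde a_{m+3}=O(M_m)$. It follows that
$$\hat A_1=A_1+O(M^{-1/(m+1)}),\qquad \|x_t\|=s_t\big(1+O(M^{-1/(m+1)})\big)\quad(2\le t\le m+3).$$
Since $s_{t+1}/s_t=\delta/2$, we can fix $M$ so that $\|\hat A_1-A_1\|\le\delta/4$ and steps $2,\dots,m+2$ are not violations.

From time $m+3$ on, Alg 2 plays the estimation game with $p=n-m$ and $\omega_t=((A_1-\hat A_1)a_t,0)+w_{t+1}$, which has norm at most $\epsilon_t$. As $\|z_t\|\le\min\{\epsilon,\|x_t\|\}$,
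$$\Big(1+\frac\eta2\Big)\epsilon_t+\gamma\|z_t\|\le\Big(1+\frac\eta2\Big)\epsilon+\frac{9\delta}{32}\|x_t\|+\frac\delta2\|x_t\|+\frac\eta2\epsilon\le\delta\|x_t\|+(1+\eta)\epsilon.$$
Every later violation thus has $\rho_t>1$, and (11) counts them. If $m=n$, then $\|x_{t+1}\|\le\epsilon_t$ and there are none. □

**Corollary 3.4.** *Under Assumptions 1 and 2, run Alg 1 with Rule E, which needs only $B$ and $\epsilon$. Simultaneously for all $\delta\in[0,1)$ and $\eta\in(0,1/4]$,*
$$N(\delta,\eta)\le C\,\Psi_{\delta+\eta}(n/\eta)+\log_2^+(\|x_0\|/\epsilon).$$
*In particular, $\limsup_t\|x_t\|\le\epsilon$. Also, with $\Gamma=(1+8\|A\|_F^2/n)^{n/2}$,*
$$\|x_t\|\le\Gamma\,(2^{-t}\|x_0\|+4\epsilon),\qquad\|u_t\|\le2\|A\|_F\|B^\dagger\|\,\|x_t\|.$$

*Proof.* The trajectory does not depend on $(\delta,\eta)$. So the proof of Theorem 3.3(a), with Theorem 3.1, applies to every pair.

Next take $\alpha=1$ and $\gamma=1/2$. Then $\|x_{t+1}\|=\rho_t(2\epsilon+\|x_t\|/2)$, and Theorem 3.1 gives $\prod_t\max\{\rho_t,1\}\le\Gamma$. Unrolling the recursion bounds the state. The input bound follows from $\|\Theta_t\|_F\le2\|A\|_F$. □

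For $T\ge1$, this gives $\sum_{t\le T}\|x_t\|^2\le C\Gamma^2(\|x_0\|^2+\epsilon^2T)$, and a corresponding bound for the inputs. The regret statement of LCF (its Theorem 3.3) therefore holds for this algorithm with an explicit constant.

### 3.4 The Pain That No Controller Avoids

The controller sees the entire state, so a violation could reveal much more than a halfspace. We construct noise that causes violations while revealing only one bit at a time.

**Theorem 3.5.** *Let $B$ have rank $m$, and let $L\ge16\sigma$ and $x_0=0$. For every causal controller, possibly randomized, there are a fixed $A$ satisfying Assumption 2 and a noise strategy such that*
$$\mathbb E\,N(\delta,\eta)\ge\frac1{1024}\Psi_\sigma\big((n-m)k\big).$$

*Proof.* Scale so that $\epsilon=1$, and assume $p=n-m\ge1$. Put
$$U=\frac{L^2}{\sigma^2}\ge256,\qquad k_0=\max\{1,\lfloor k/16\rfloor\},\qquad b=5\min\{\sigma,1/k,1/4\},$$
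$$D=\min\{pk_0,\lfloor U/256\rfloor\},\qquad h=\lfloor\log_{16}(U/D)\rfloor-1\ge1.$$
Then $k/32\le k_0\le k$, $\;5\eta\le b\le5/4$, and $b(16k_0-15)\le5$.

*The system.* Take $A_1=0$. Select $D$ entries of $A_2$, at most $k_0$ in each column, and set all other entries to zero. A selected entry $(i,j)$ equals
$$\sum_{l=1}^h\beta_{ijl}\,c_l,\qquad c_l=12\sigma\,4^{h-l},$$
where the $\beta_{ijl}$ are independent uniform signs. Then $\|A\|_F^2\le D\sigma^216^{h+1}\le L^2$.

The noise runs one test for each triple $(i,j,l)$, in a fixed order with $l$ nondecreasing.

*Preparing test $(i,j,l)$.* Between tests $z_t=0$, so $x_{t+1}=(v_t,0)+w_{t+1}$. There are three cases.

1. If $\|v_t\|\le1/2$, take $w_{t+1}=(-v_t,(b/c_l)e_j)$ and start the test. This is admissible because $b/c_l\le5/12$.
2. If $\|v_t\|>\max\{1/2,\ \delta\|x_t\|+\eta\}$, take $w_{t+1}=(v_t/\|v_t\|,0)$. This causes a violation.
3. Otherwise take $w_{t+1}=(-v_t/\max\{1,\|v_t\|\},0)$. Then $\|x_{t+1}\|=(\|v_t\|-1)_+\le(\|x_t\|-3/4)_+$.

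Case 3 is impossible at $x_t=0$, so it cannot occur infinitely many times in a row. Either the test starts or there are infinitely many violations. If the latter has positive probability, the expected count is infinite. We may thus assume that all tests take place almost surely.

*The test.* The state is now $x_t=(0,(b/c_l)e_j)$. Let $A_2'$ be the sum of the terms of $A_2$ already tested, and let $\beta=\beta_{ijl}$. Take
$$w_{t+1}=\Big(\beta\Big(1+\frac b3\Big)e_i-\frac b{c_l}(A_2-A_2')e_j,\;0\Big).$$
Entry $(i,j)$ of $A_2-A_2'$ is $\beta\theta c_l$ for some $\theta\in[2/3,4/3]$. So coordinate $i$ of the noise has modulus at most $1-b/3$. At most $k_0-1$ other coordinates are nonzero, and each has modulus at most $4b/3$. Hence
$$\|w_{t+1}\|^2\le1-\frac{2b}3+\frac{b^2(16k_0-15)}9\le1.$$
The next state is
$$x_{t+1}=\Big(v_t+\frac b{c_l}A_2'e_j+\beta\Big(1+\frac b3\Big)e_i,\;0\Big).$$

Every state is thus a function of past inputs and tested signs. So $\beta$ is uniform given the history and $v_t$. For at least one of its two values,
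$$\|x_{t+1}\|\ge1+\frac b3>1+\frac b5+\frac b{12}\ge1+\eta+\delta\|x_t\|.$$
Therefore $\mathbb EN\ge Dh/2$, and some fixed choice of the signs attains this bound.

*Counting.* Suppose $D=pk_0$, and let $y=\log_{16}(U/D)\ge2$. Then $h\ge y/3$ and $\ln(1+U/D)\le3y$. Since $pk/32\le D\le pk$, we get $Dh\ge\Psi_\sigma(pk)/288$. Otherwise $D=\lfloor U/256\rfloor$, and $Dh\ge U/512\ge\Psi_\sigma(pk)/512$. □

If $L<16\sigma$, then $\Psi_\sigma<256$. So for all $L$, all $\delta\in(0,1)$ and all $\eta\in[0,1/4]$, Theorems 3.3(b) and 3.5 show that the minimax expected count $N^*$ satisfies
$$1+N^*=\Theta\Big(1+\Psi_{\delta+\eta}\big((n-m)\min\{m,1/\eta\}\big)\Big).$$
If $m\le n/2$ and $\|x_0\|\le\epsilon$, Alg 1 attains this order without probing, and it does so for $\delta=0$ as well.

### 3.5 Less Knowledge, Still Little Pain

We now drop Assumption 2. Both matrices are unknown, and $B$ may have any rank. One-step contraction may then be impossible, so we count the states outside a ball that some linear gain respects.

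**Assumption 3:** For known $\kappa\ge2$ and $\tau\ge1$, and an unknown gain $K_*$,
$$\|A\|,\ \|B\|,\ \|K_*\|\le\kappa,\qquad\|(A+BK_*)^j\|\le\kappa e^{-j/\tau}\quad(j\ge0).$$

Every stabilizable pair satisfies these inequalities for some $\kappa$ and $\tau$. Let $x_t^*$ be the trajectory of $K_*$ from $x_0$ under the realized noise.

**Theorem 3.6.** *Let Assumptions 1 and 3 hold, and let $\|x_0\|\le\epsilon$ and $\eta\in(0,1]$. There is a deterministic controller, given only $\kappa,\tau,\epsilon,\eta$ and a number $J$, such that whenever $\sup_t\|x_t^*\|\le J$,*
$$\#\{t:\|x_t\|>J+\eta\epsilon\}\le C\,mn\,\tau^2\ln^3(m\kappa\tau/\eta).$$

*Proof.* Scale so that $\epsilon=1$. Put
$$\Lambda=m\kappa\tau/\eta,\qquad H=\lceil C_0\tau\ln\Lambda\rceil,\qquad\zeta=e^{-H/\tau}\le\Lambda^{-C_0},$$
with $C_0\ge2$. The letter $P$ denotes bounds of the form $(\kappa H)^c$, where $c$ is an absolute constant that may change between occurrences and does not depend on $C_0$. Since $\kappa H\le(C_0+1)\Lambda^2$, a large absolute $C_0$ makes each of the finitely many expressions $P\zeta$ below at most $\eta/2$.

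*Step 1: the response to inputs.* Let $\xi=\zeta/\big(2H\kappa^3(2\kappa^2)^H\big)$. For $i=1,\dots,m$, at time $s=(i-1)H$, play $u_s=Me_i$ with
$$M=\sqrt m\,\kappa^H(\|x_s\|+H)/\xi,$$
followed by $H-1$ zero inputs. For $0\le j<H$, the vector $x_{s+j+1}/M$ is within $\xi/\sqrt m$ of $A^jBe_i$. We obtain each such $A^jB$ to accuracy $\xi$. Each block increases $\ln(\|x\|+H)$ by $O(H\ln\Lambda)$. So at $t_0=mH$ we have $\ln(1+\|x_{t_0}\|)=O(mH\ln\Lambda)$.

*Step 2: a stabilizing gain.* Choose any triple $(\hat A,\hat B,\hat K)$ that satisfies the inequalities of Assumption 3 and whose products $\hat A^j\hat B$, $j<H$, are within $\xi$ of the estimates. The true triple qualifies. Put
$$F=A+B\hat K,\quad F_*=A+BK_*,\quad G_j=F^jB,\quad\hat G_j=(\hat A+\hat B\hat K)^j\hat B.$$
Telescoping gives $G_j=A^jB+\sum_{i<j}A^{j-1-i}B\hat KG_i$, and the same identity holds with hats. Since $\|\hat G_i\|\le\kappa^2e^{-i/\tau}$, for $j<H$ we obtain
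$$\|G_j-\hat G_j\|\le2\xi H\kappa^3+\sum_{i<j}\kappa^{2(j-i)}\|G_i-\hat G_i\|.$$
By induction, $\|G_j-\hat G_j\|\le2\xi H\kappa^3(2\kappa^2)^j\le\zeta$. In particular, $\|G_j\|\le2\kappa^2e^{-j/\tau}$ for $j<H$.

A second telescoping identity,
$$F^j=F_*^j+\sum_{i<j}G_i(\hat K-K_*)F_*^{j-1-i},$$
now gives $\|F^j\|\le Pe^{-j/\tau}$ for $j\le H$. Consequently,
$$\|F^H\|\le P\zeta\le\frac12,\qquad\sum_{j\ge0}\|F^j\|\le P,\qquad\sum_{j\ge H}\|G_j\|\le P\zeta. \tag{12}$$

*Step 3: a convex family of corrections.* From $t_0$ on, play $u_t=\hat Kx_t+v_t$. Let
$$t_1=t_0+H\lceil\log_2(1+\|x_{t_0}\|)\rceil=O(mH^2\ln\Lambda),$$
and set $v_t=0$ for all $t<t_1+H$. Define $d_{t_0}=x_{t_0}$ and $d_{t+1}=Fd_t+w_{t+1}$. Then $x_t=d_t+\sum_{j\ge0}G_jv_{t-1-j}$. By (12), $\|d_t\|\le P$ for $t\ge t_1$.

The controller computes $\hat d_t=x_t-\sum_{j<H}\hat G_jv_{t-1-j}$. For $t\ge t_1+H$ it plays
$$v_t=\sum_{j=0}^HQ_j\hat d_{t-j},$$
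where its current choice $Q=(Q_0,\dots,Q_H)$ lies in the convex body $\mathcal Q=\{Q:\max_j\|Q_j\|\le4\kappa^4\}$, of dimension $mn(H+1)$.

By Step 2, $\|\hat d_t-d_t\|\le P\zeta\max_{s<t}\|v_s\|$. If these errors are at most $1$ up to time $t$, then $\|v_s\|\le P$ for $s\le t$, and the next error is at most $P\zeta\le1$. So, however $Q$ is switched,
$$\|\hat d_t-d_t\|\le P\zeta\qquad(t\ge t_1). \tag{13}$$

For $t\ge t_2=t_1+2H$, the controller knows the affine map
$$Y_t(Q)=\hat d_t+\sum_{i<H}\hat G_i\sum_{j=0}^HQ_j\hat d_{t-1-i-j}.$$
It equals $x_t$ if $Q$ was used in each of the last $H$ steps. Its norm on $\mathcal Q$ is at most some $P_1$ of the form $P$, uniformly in $t$.

*Step 4: a set of good corrections.* We have $\|x_t^*\|\le2\kappa\tau\le P$. Put $v_t^*=(K_*-\hat K)x_t^*$. Define $Q^*$ by the following identity of polynomials in a scalar $\lambda$:
$$\sum_{j=0}^HQ_j^*\lambda^j=(K_*-\hat K)\sum_{j<H}\lambda^jF_*^j\,(I-\lambda F).$$
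Then $\|Q_j^*\|\le2\kappa^2(1+\kappa+\kappa^2)\le4\kappa^4$, so $Q^*\in\mathcal Q$. Since $d_t-Fd_{t-1}=w_t$, for $t\ge t_1+H$ we have
$$\sum_{j=0}^HQ_j^*d_{t-j}=v_t^*-(K_*-\hat K)F_*^Hx_{t-H}^*,$$
$$x_t^*=d_t+\sum_{i<H}G_iv_{t-1-i}^*+F^H(x_{t-H}^*-d_{t-H}).$$
The last term in each line has norm at most $P\zeta$. Together with (13) and $\|G_i-\hat G_i\|\le\zeta$, this gives
$$\|Y_t(Q^*)-x_t^*\|\le P\zeta\le\eta/2\qquad(t\ge t_2).$$
Let $\theta=\eta/(2P_1)$ and $\mathcal Q^*=(1-\theta)Q^*+\theta\mathcal Q\subset\mathcal Q$. Every $Q\in\mathcal Q^*$ satisfies $\|Y_t(Q)\|\le J+\eta$ for all $t\ge t_2$.

*Step 5: cutting.* Maintain a convex body, initially $\mathcal Q$, and use its centroid as $Q$. Make a cut at time $t\ge t_2$ if $\|x_t\|>J+\eta$ and the current centroid was used in each of the last $H$ steps. The cut intersects the body with $\{Q:\|Y_t(Q)\|\le J+\eta\}$.

This closed convex set misses the centroid and contains $\mathcal Q^*$. Each cut therefore multiplies the volume by at most $1-1/e$, while the volume stays at least $\theta^{mn(H+1)}\operatorname{vol}(\mathcal Q)$. So there are $O(mnH\ln\Lambda)$ cuts.

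Every $t\ge t_2$ with $\|x_t\|>J+\eta$ is the time of a cut or one of the following $H-1$ times. The total count is at most $t_2+O(mnH^2\ln\Lambda)=O(mn\tau^2\ln^3\Lambda)$. □

This controller uses large probes and one nonconvex selection, and we do not claim that it is efficient.

The factor $mn$ cannot be improved in general, apart from logarithms. In Theorem 3.5, take $B=(I_m\;0)^{\mathrm T}$, $m\le n/2$, $L=1$, $\delta=0$ and $\eta=1/(16\sqrt{mn})$. Those systems satisfy Assumption 3 with $\kappa=2$ and $\tau=1$, and the cancelling gain respects $J=\epsilon$. They force $\Omega(mn)$ exits, while Theorem 3.6 allows $O(mn\ln^3n)$. We have no matching lower bound in $\tau$.

## References

Anonymous. Learning to control on the fly. Manuscript under double-blind review.

Y. Cai, A. Gupta, V. Gupta, G. Guruganesh, Y. Jiang, C. Liaw, A. Mehta, R. Paes Leme, G. Velegkas, and D. Wang. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.

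N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order perceptron algorithm. *SIAM Journal on Computing*, 2005.

X. Chen, U. Ghai, E. Hazan, and A. Megretski. Robust online control with model misspecification. arXiv:2107.07732, 2021.

X. Chen and E. Hazan. Black-box control for linear dynamical systems. *COLT*, 2021.

E. Fogel and Y.-F. Huang. On the value of information in system identification: bounded noise case. *Automatica*, 1982.

M. Fradelizi. Sections of convex bodies through their centroid. *Archiv der Mathematik*, 1997.

R. Gilad-Bachrach, A. Navot, and N. Tishby. Bayes and Tukey meet at the center point. *COLT*, 2004.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 1960.

A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. P. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

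D. Ho. Consistent model chasing is minimax optimal: the exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651, 2026.

D. Ho, H. M. Le, J. C. Doyle, and Y. Yue. Online robust control of nonlinear systems with large uncertainty. *AISTATS*, 2021.

S. Kakade and A. Ng. Online bounds for Bayesian algorithms. *NIPS*, 2004.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 1965.

N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

S. Nagaraj, S. Gollamudi, S. Kapoor, and Y.-F. Huang. BEACON: an adaptive set-membership filtering technique with sparse updates. *IEEE Transactions on Signal Processing*, 1999.

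M. Simchowitz, K. Singh, and E. Hazan. Improper learning for non-stochastic control. *COLT*, 2020.

V. A. Yakubovich. Recurrent finitely convergent algorithms for solving systems of inequalities. *Soviet Mathematics Doklady*, 1966.
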